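\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prob}{Question}
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}

\title[Vector-valued multiplicative systems]{Sharp convex comparison for vector-valued multiplicative systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Karagulyan proved that a bounded real system is dominated by a two-valued $d$-independent system, on nonnegative separately convex functions and up to its multiplicative error. We extend this theorem to systems with values in convex bodies of $\R^m$. For fixed $d\ge3$ we find all compact sets that can serve as the range of the dominating system for every length $n$. The body itself serves only if it is a simplex, and for a symmetric body the least dilation is exactly $m$. At the cost of a factor $1+1/n$, we also dominate $n$ vectors from a Euclidean ball of any dimension by $d$-independent Gaussian vectors of standard deviation $12\sqrt{d\log n}$, or $12\sqrt{\log n}$ if $d=n$. The order $\sqrt{\log n}$ is optimal for fixed $d\ge3$ and $m\ge\log n$. For a general norm, fixed $d\ge 3$ and $n$ above a power of $m$, we bound the best dilation from both sides by one geometric quantity.
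\end{abstract}

\maketitle

\section{Introduction}

Let $\phi=\{\phi_k:\,k=1,\ldots,n\}$ be a system of bounded random vectors in $\R^m$. Its mixed moments are the tensors
\[
T_A(\phi)=\E\Big[\bigotimes_{k\in A}\phi_k\Big],\qquad \emptyset\ne A\subset\{1,\ldots,n\}.
\]
The system is \emph{$d$-multiplicative} if $T_A(\phi)=0$ whenever $\#(A)\le d$. For $m=1$ and $d=n$ this is the notion of Alexits \cite{Alex}. Vector examples include martingale differences and the exponentials $e^{2\pi i n_kx}$ with positive integers $n_{k+1}\ge2n_k$, viewed in $\R^2$. A system is \emph{$d$-independent} if any $d$ of its members are independent. Throughout, $1\le d\le n$.

By a \emph{body} we mean a compact convex set with the origin in its interior. Suppose that
\begin{equation}\label{range}
\phi_k\in K_k,\qquad k=1,\ldots,n,
\end{equation}
where the $K_k\subset\R^m$ are bodies. Give the $k$th copy of $\R^m$ the norm with unit ball $K_k\cap(-K_k)$, and let $\|\cdot\|_\pi$ be the projective tensor norm. We define the multiplicative error by
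\[
\mu_d(\phi)=\sum_{1\le\#(A)\le d}\|T_A(\phi)\|_\pi .
\]
For intervals $K_k=[A_k,B_k]$ this is the error introduced in \cite{Kar1}. A function $G:(\R^m)^n\to\R$ is \emph{separately convex} if it is convex in each of its $n$ vector variables. Such a function is continuous. The basic examples are norms of polynomials that are affine in each variable, and maxima of such norms.

Our starting point is the main theorem of \cite{Kar2}, which extends a result of \cite{Kar1} on linear sums.

\begin{OldTheorem}[\cite{Kar2}]\label{TA}
Let $A_k\le\phi_k\le B_k$, where $A_k<0<B_k$, and let $G\ge0$ be separately convex. Then
\begin{equation}\label{main}
\E\,G(\phi_1,\ldots,\phi_n)\le(1+\mu_d(\phi))\,\E\,G(\xi_1,\ldots,\xi_n)
\end{equation}
for some $d$-independent mean zero variables $\xi_k\in\{A_k,B_k\}$.
\end{OldTheorem}

For $\pm1$-valued systems the error can also be measured in $\ell^2$, by the mixture argument of O'Donnell and Zhao \cite{OZ}. For vectors, the closest results we know concern jointly convex functions. Van Handel \cite{vH} proved that a centered subgaussian vector is dominated in the convex order by an absolute multiple of a standard Gaussian vector, and Davis and Power \cite{DP} gave a sequential tensorization of such comparisons. These results do not apply to separately convex $G$, and a $d$-multiplicative system with fixed $d$ need not be subgaussian uniformly in $n$.

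We ask what becomes of Theorem \ref{TA} when intervals are replaced by bodies. Say that a probability measure $\nu$ on $\R^m$ \emph{covers} $K$ if there are probability measures $\nu_t$, $t\in K$, depending affinely on $t$, such that $\nu_0=\nu$ and $\nu_t$ has barycenter $t$.

\begin{theorem}\label{T1}
Let $\phi$ satisfy \eqref{range} and let $\nu^k$ cover $K_k$ for each $k$. Then there is a $d$-independent system, with $\xi_k$ of law $\nu^k$, such that \eqref{main} holds for all separately convex $G\ge0$.
\end{theorem}

Barycentric coordinates show that a simplex is covered by a measure on its vertices. So Theorem \ref{TA} is the case $m=1$, with the same constant and with one system $\xi$ for all $G$. Our second theorem shows that covering is also necessary.

\begin{theorem}\label{T2}
Let $d\ge3$, let $K\subset\R^m$ be a body and let $M\subset\R^m$ be compact. The following are equivalent.
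\begin{enumerate}
\item[(i)] For every $n\ge d$, every $K$-valued system $\phi$ and every separately convex $G\ge0$, inequality \eqref{main} holds with some $M$-valued $d$-independent mean zero system $\xi$.
\item[(ii)] Some finitely supported probability measure on $M$ covers $K$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C1}
Let $d\ge3$. Property {\rm(i)} holds with $M=K$ if and only if $K$ is a simplex. If $K=-K$ and $\lambda>0$, then it holds with $M=\lambda K$ if and only if $\lambda\ge m$.
\end{corollary}

Thus the dimension is the exact price of passing to vectors when the length is unrestricted. For a given length the price can be much lower. In the Euclidean case there is a dimension-free inequality, and its error uses the smaller Hilbert--Schmidt norm:
\[
\mu_d^*(\phi)=\sum_{1\le\#(A)\le d}\|T_A(\phi)\|_2 .
\]

\begin{theorem}\label{T3}
Let $n\ge2$, let $|\phi_k|\le1$ in the Euclidean norm of $\R^m$, and let $G\ge0$ be separately convex. If $\lambda\ge12\sqrt{d\log n}$, then there are $d$-independent standard Gaussian vectors $g_k$ such that
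\begin{equation}\label{gauss}
\E\,G(\phi_1,\ldots,\phi_n)\le\Big(1+\frac1n\Big)(1+\mu_d^*(\phi))\,\E\,G(\lambda g_1,\ldots,\lambda g_n).
\end{equation}
If $d=n$, it is enough that $\lambda\ge12\sqrt{\log n}$.
\end{theorem}

Now let $X$ be an $m$-dimensional normed space with unit ball $B$. Put
\[
\Lambda_N(X)=\sup\big\{\tr u:\ u(B)\subset\conv\{\pm t_1,\ldots,\pm t_N\}\text{ for some }t_i\in B\big\},
\]
where $u$ runs over the linear operators on $X$. Clearly $1\le\Lambda_N(X)\le m$, and $\Lambda_N(X)$ increases to $m$ as $N\to\infty$. This quantity governs the best dilation for systems of a given length.

\begin{theorem}\label{T4}
There is an absolute constant $C$ with the following property. Let $n\ge\max\{m,2\}$, $N\ge n^{Cd}$ and $\phi_k\in B$. For every separately convex $G\ge0$ there is a $d$-independent mean zero system with $\|\xi_k\|\le\Lambda_N(X)$ such that
\begin{equation}\label{normed}
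\E\,G(\phi_1,\ldots,\phi_n)\le\Big(1+\frac1n\Big)(1+\mu_d(\phi))\,\E\,G(\xi_1,\ldots,\xi_n).
\end{equation}
\end{theorem}

\begin{theorem}\label{T5}
Let $d\ge3$, $N\ge\max\{m,2\}$, $n\ge N^{48d}$ and $0<\lambda<\Lambda_N(X)-1/N$. Then there are a $B$-valued $d$-multiplicative system $\phi$ of length $n$ and a separately convex $G\ge0$ such that \eqref{normed} fails for every $d$-independent mean zero system with $\E\|\xi_k\|^2\le\lambda^2$ for all $k$.
\end{theorem}

\begin{corollary}\label{C2}
Fix $d\ge3$ and consider all $d$-multiplicative systems of length $n$ in the Euclidean unit ball of $\R^m$. Up to constants depending only on $d$:
\begin{enumerate}
\item[(a)] for $n\ge5^{48d}$, the best $\lambda$ in \eqref{gauss} is $\sqrt{\min\{m,\log n\}}$;
\item[(b)] for $n\ge(2m)^{96d}$, the best bound on $|\xi_k|$ in \eqref{normed} is $\sqrt{m\min\{m,\log n\}}$.
\end{enumerate}
\end{corollary}

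\begin{remark}
The proof of Theorem \ref{T1} combines the correction of moments from \cite{Kar1} with the classical Riesz product argument; compare \cite{JK}. In the language of ordered cones, a covering is an entanglement-breaking map. The roles of simplices and of the dimension for such maps are known; see \cite{ALPP,AM}. The main new points are the necessity of covering for the comparison inequality, and the bounds for a given length.
\end{remark}

\section{Proof of Theorem \ref{T1}}

The first lemma is the vector form of \cite[Lemma 2.2]{Kar1}.

\begin{lemma}\label{L1}
If $\phi$ satisfies \eqref{range}, then there is a $d$-multiplicative system $\psi$ satisfying \eqref{range} such that $\E F(\phi)\le(1+\mu_d(\phi))\E F(\psi)$ for all Borel $F\ge0$.
\end{lemma}

\begin{proof}
For each $A$ with $1\le\#(A)\le d$ choose a finite representation
\[
-T_A(\phi)=\sum_jc_{A,j}\bigotimes_{k\in A}x_k^{A,j},\qquad c_{A,j}\ge0,\quad\sum_jc_{A,j}=\|T_A(\phi)\|_\pi,
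\]
with $\pm x_k^{A,j}\in K_k$. Let $(\varepsilon_k)_{k\in A}$ be uniformly distributed among the choices of signs with product $1$. Put $\eta^{A,j}_k=\varepsilon_kx_k^{A,j}$ for $k\in A$, and $\eta_k^{A,j}=0$ otherwise. All mixed moments of $\eta^{A,j}$ vanish except $T_A$, which equals $\bigotimes_kx_k^{A,j}$. Take for the law of $\psi$ the mixture of the laws of $\phi$ and of the $\eta^{A,j}$, with weights proportional to $1$ and $c_{A,j}$. These weights add up to $1+\mu_d(\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $\psi$ from Lemma \ref{L1}. Given $\psi$, draw the vectors $\xi_k$ independently, with laws $\nu^k_{\psi_k}$. Jensen's inequality, applied in one variable at a time, gives $\E G(\psi)\le\E G(\xi)$.

For a Borel set $E_k$ we have $\nu^k_t(E_k)=\nu^k(E_k)+\ell_k(t)$ with $\ell_k$ linear. Since $\psi$ is $d$-multiplicative, for $\#(A)\le d$ we get
\[
\Pb(\xi_k\in E_k,\ k\in A)=\E\prod_{k\in A}\big(\nu^k(E_k)+\ell_k(\psi_k)\big)=\prod_{k\in A}\nu^k(E_k).
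\]
So $\xi$ is $d$-independent and has the required marginals.
\end{proof}

\section{Proof of Theorem \ref{T3}}

Let $\gamma$ be the standard Gaussian measure on $\R^m$. For a unit vector $\theta$, let $\gamma_\theta$ be the centered Gaussian measure with covariance $I+3\theta\otimes\theta$. Then
\begin{equation}\label{dens}
d\gamma=2e^{-3s^2/8}\,d\gamma_\theta,\qquad s=\langle\theta,y\rangle .
\end{equation}
Let $\tilde\gamma$ be the centered Gaussian measure with covariance $\sigma^2I$, where $\sigma\ge2$. Adding independent Gaussian noise shows that
\begin{equation}\label{order}
\int f\,d\gamma\le\int f\,d\gamma_\theta\le\int f\,d\tilde\gamma\qquad\text{for convex }f\ge0.
\end{equation}
We write $y_A=\bigotimes_{k\in A}y_k$.

\begin{lemma}\label{L2}
Let $F\ge0$ be separately convex and let $T$ be a tensor indexed by $A$. Then
\[
\int|\langle T,y_A\rangle|\,F\,d\gamma^n\le2^{\#(A)/2}\|T\|_2\int F\,d\tilde\gamma^n .
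\]
The same holds if on the left some variables outside $A$ are integrated against $\tilde\gamma$.
\end{lemma}

\begin{proof}
We have $2s^2e^{-3s^2/8}\le2$. Diagonalizing a nonnegative quadratic form $q$ and using \eqref{dens} and \eqref{order}, we get
\[
\int qf\,d\gamma\le2\int q\,d\gamma\int f\,d\tilde\gamma\qquad\text{for convex }f\ge0 .
\]
Apply this to the weight $\langle T,y_A\rangle^2$, successively in each variable of $A$. After each step the weight is still a nonnegative quadratic form in each remaining variable of $A$. Using \eqref{order} in the other variables, we obtain
\[
\int\langle T,y_A\rangle^2F\,d\gamma^n\le2^{\#(A)}\|T\|_2^2\int F\,d\tilde\gamma^n .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $d'=d$ if $d<n$, and $d'=1$ if $d=n$. Set
\[
a=4\sqrt{d'\log n},\qquad\delta=2n^{-6d'},\qquad\beta=\E\big[g^2\one_{\{|g|\le a\}}\big],
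\]
where $g$ is a standard normal variable. Then $a>3$ and $\beta\ge1-3/a^2>2/3$. Put $b=a/\beta$, $\sigma=\lambda/b\ge2$ and $F(y)=G(by_1,\ldots,by_n)$.

For $|t|\le1$ write $t=|t|\theta$, with a fixed choice of $\theta$ when $t=0$. Let $s=\langle\theta,y\rangle$ and
\[
\zeta(t,y)=a^{-1}\langle t,y\rangle\one_{\{|s|\le a\}} .
\]
Then $|\zeta|\le1$, and
\begin{equation}\label{mean}
\int\zeta(t,y)\,d\gamma(y)=0,\qquad\int\zeta(t,y)\,by\,d\gamma(y)=t .
\end{equation}
By \eqref{dens} we also have
\begin{equation}\label{tail}
\frac{|s|}a\,d\gamma\le d\gamma_\theta,\qquad\frac{|s|}a\one_{\{|s|>a\}}\,d\gamma\le\delta\,d\gamma_\theta .
\end{equation}

\emph{The case $d<n$.} The laws of $d$-independent symmetric signs $(\varepsilon_k)$ form a polytope. Let $F^*(y)$ be the maximum of $\E F(\varepsilon_1y_1,\ldots,\varepsilon_ny_n)$ over this polytope. The function $F^*$ is nonnegative and separately convex.

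Put $\zeta_k=\zeta(\phi_k,y_k)$. First use Jensen's inequality and \eqref{mean}. Then, for fixed $y$, apply Theorem \ref{TA} to the real system $(\zeta_k)$. This gives
\begin{align*}
\E G(\phi)&\le\int\E F(\zeta_1y_1,\ldots,\zeta_ny_n)\,d\gamma^n\\
&\le\int\Big(1+\sum_{1\le\#(A)\le d}\Big|\E\prod_{k\in A}\zeta_k\Big|\Big)F^*\,d\gamma^n .
\end{align*}
Let $s_k$ be the value of $s$ for the pair $(\phi_k,y_k)$. Removing the truncation, we find
\[
\Big|\E\prod_{k\in A}\zeta_k\Big|\le a^{-\#(A)}|\langle T_A(\phi),y_A\rangle|+\sum_{l\in A}\E\Big[\one_{\{|s_l|>a\}}\prod_{k\in A}\frac{|s_k|}a\Big].
\]
Multiply by $F^*$ and integrate. The first term is estimated by Lemma \ref{L2}. The others are estimated, for fixed $\phi$, by \eqref{tail} and \eqref{order}. There are at most $n^d$ sets $A$, and $dn^d\delta\le1/n$. Hence
\[
\E G(\phi)\le\Big(1+\mu_d^*(\phi)+\frac1n\Big)\int F^*\,d\tilde\gamma^n .
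\]
Now let $y$ have law $\tilde\gamma^n$. Given $y$, draw $(\varepsilon_k)$ from the first vertex of the polytope at which $F^*(y)$ is attained. Any $d$ of these signs are uniform and independent of $y$. So the vectors $g_k=\varepsilon_ky_k/\sigma$ are standard Gaussian and $d$-independent, and the last integral equals $\E G(\lambda g_1,\ldots,\lambda g_n)$.

\emph{The case $d=n$.} By \eqref{mean}, $\rho_t=(1+\zeta(t,\cdot))\gamma$ is a probability measure under which $by$ has mean $t$. For $A\subset\{1,\ldots,n\}$ put
\[
I(A)=\E\int F\,\prod_{k\in A}d\rho_{\phi_k}(y_k)\prod_{k\notin A}d\tilde\gamma(y_k).
\]
Then $\E G(\phi)\le I(\{1,\ldots,n\})$, while $I(\emptyset)$ is the expectation on the right of \eqref{gauss}. We may assume $I(\emptyset)<\infty$. Since $\rho_t\le2\gamma$, all $I(A)$ are then finite.

Write $(1+\langle t,y\rangle/a)\gamma=\rho_t+r_t$. By \eqref{tail}, $|r_t|\le\delta\gamma_\theta$. Taking the product over $k\in A$ and then the expectation, we get
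\[
\Big(1+\sum_{\emptyset\ne S\subset A}a^{-\#(S)}\langle T_S(\phi),y_S\rangle\Big)\gamma^{A}=\sum_{S\subset A}\E\Big[\prod_{k\in S}r_{\phi_k}\prod_{k\in A\setminus S}\rho_{\phi_k}\Big].
\]
Integrate $F$ against both sides, using $\tilde\gamma$ in the variables outside $A$. On the right, the term $S=\emptyset$ is $I(A)$. By \eqref{order}, every other term has modulus at most $\delta^{\#(S)}I(A\setminus S)$. Lemma \ref{L2} bounds the left side, so
\[
I(A)\le(1+\mu_n^*(\phi))I(\emptyset)+\big((1+\delta)^n-1\big)\max_SI(S).
\]
Since $(1+\delta)^n-1\le1/(2n)$, taking the maximum over $A$ proves \eqref{gauss}.
\end{proof}

\section{Proof of Theorem \ref{T4}}

We use the $\varepsilon$-net theorem of Haussler and Welzl \cite{HW} in the following form. Given a probability measure on $\R^m$ and $0<\eta\le1/2$, some set of at most $C(m/\eta)\log(m/\eta)$ points of its support meets every open half-space of measure at least $\eta$. We also fix an Auerbach basis $e_1,\ldots,e_m$ of $X$, so that the $e_j$ and their coordinate functionals $e_j^*$ have norm one.

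\begin{lemma}\label{L3}
Let $\varphi$ be a random vector in $B$, let $0<\delta\le1/2$, and let $N\ge C(m^3/\delta)\log(m/\delta)$ with a large absolute constant $C$. Then there is a symmetric body $K'$ with $B/m\subset K'\subset B$ and $\Pb(\varphi\notin K')\le\delta$ that is covered by a measure on $\Lambda_N(X)B$.
\end{lemma}

\begin{proof}
Take a net for the law of $\varphi$ with $\eta=\delta/(4m^2)$, and add the vectors $e_j$ to it. This gives at most $N$ points. Let $L$ be their symmetric convex hull. Then $B/m\subset L\subset B$. Put $\lambda=\Lambda_N(X)$.

We claim that the identity lies in the convex hull of the operators $t\mapsto f(t)y$, where $\|y\|\le\lambda$ and $f$ is linear with $|f|\le1$ on $L$. Otherwise separation gives an operator $u$ with $f(uy)\le1<\tr u$ for all such $f$ and $y$. Then $\lambda u(B)\subset L$ and $\tr(\lambda u)>\lambda$, contrary to the definition of $\Lambda_N(X)$.

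By Carath\'eodory's theorem we can therefore write
\[
t=\sum_{j=1}^{m^2+1}c_jf_j(t)y_j,\qquad c_j\ge0,\quad\sum_jc_j=1,
\]
with $f_j$ and $y_j$ as above. Let $K'=\{t\in B:\ |f_j(t)|\le1\text{ for all }j\}$, so that $K'\supset L$. The measures
\[
\nu_t=\sum_jc_j\Big(\frac{1+f_j(t)}2\,\delta_{y_j}+\frac{1-f_j(t)}2\,\delta_{-y_j}\Big),\qquad t\in K',
\]
give the required covering. There are at most $4m^2$ half-spaces $\{\pm f_j>1\}$, and none of them meets the net. Hence $\Pb(\varphi\notin K')\le4m^2\eta=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
By Lemma \ref{L1} we may assume that $\phi$ is $d$-multiplicative. Put $\delta=n^{-2d-2}/3$. Since $m\le n$, Lemma \ref{L3} applies to each $\phi_k$ when $N\ge n^{Cd}$. It gives bodies $K_k'$.

Let $\phi_k'=\phi_k\one_{\{\phi_k\in K_k'\}}$. For $\#(A)\le d$, the tensor $-T_A(\phi')$ is the integral of $\bigotimes_{k\in A}\phi_k$ over an event of probability at most $d\delta$. As $K_k'\supset B/m$, the error of $\phi'$ relative to the bodies $K_k'$ is at most $n^dm^dd\delta\le n^{2d+1}\delta$. Theorem \ref{T1} gives a $d$-independent mean zero system $\xi'$ in $\Lambda_N(X)B$ with
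\[
\E G(\phi')\le(1+n^{2d+1}\delta)\,\E G(\xi').
\]

Next let $G$ attain its maximum on $B^n$ at $(t_1,\ldots,t_n)$. Apply Theorem \ref{TA} to the constant system $1,\ldots,1$ and the function $G(s_1t_1,\ldots,s_nt_n)$. We get $d$-independent symmetric signs $\varepsilon_k$ such that the system $\xi_k''=\varepsilon_kt_k$ satisfies
\[
\max_{B^n}G\le(1+n^d)\,\E G(\xi'').
\]
Since $\Pb(\phi\ne\phi')\le n\delta$, it follows that
\[
\E G(\phi)\le\E G(\phi')+n\delta\max_{B^n}G\le(1+3n^{2d+1}\delta)\max\{\E G(\xi'),\E G(\xi'')\}.
\]
Here $3n^{2d+1}\delta=1/n$, so one of $\xi'$, $\xi''$ satisfies \eqref{normed}.
\end{proof}

\section{Proofs of the converse statements}

Both converse theorems come from one construction. We take a vector $\phi_1$ with finitely many values. In the other members of the system we encode, many times over, all functions of $\phi_1$ that are orthogonal to the affine ones. Each copy is split into $d-1$ random signs, as in the usual secret sharing scheme, so that the system stays $d$-multiplicative.

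Let $K$ be a body and let $t_1,\ldots,t_N\in K$. Let $p_i>0$ be probabilities with $\sum_ip_it_i=0$, and put
\[
W=\Big\{w\in\R^N:\ \sum_ip_iw_i=0,\quad\sum_ip_iw_it_i=0\Big\}.
\]
Fix a vector $e$ with $\pm e\in K$ and a linear functional $e^*$ with $e^*(e)=1$.

\begin{lemma}\label{L4}
Let $d\ge3$ and let $M\subset\R^m$ be closed. Let $a_1,\ldots,a_N$ be affine functions on $\R^m$, and let $h:M\to[0,\infty)$ and $w:M\to W$ be Borel maps with
\begin{equation}\label{major}
a_i(y)\le h(y)+w_i(y),\qquad y\in M,\quad1\le i\le N.
\end{equation}
Put $\Delta=\sum_ip_ia_i(t_i)$. Let $D\ge\max\{2,N,\Delta\}$ be an integer and let $n\ge D^{4d}$. Then there are a $K$-valued $d$-multiplicative system $\phi$ of length $n$ and a separately convex $G\ge0$ such that
\[
\E G(\phi)>\Big(1+\frac1n\Big)\E G(\xi)
\]
for every $M$-valued $d$-independent mean zero system $\xi$ satisfying
\begin{equation}\label{adm}
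\E h(\xi_1)\le\Delta-\frac1D,\qquad\E|w(\xi_1)|^2\le D,\qquad\max_k\E\,e^*(\xi_k)^2\le D .
\end{equation}
\end{lemma}

\begin{proof}
Let $v(i)$ be the orthogonal projection onto $W$ of the $i$th coordinate vector of $\R^N$. Then $|v(i)|\le1$, and $\langle w,v(i)\rangle=w_i$ for $w\in W$. If $\ell$ is affine, the vector $(p_i\ell(t_i))_i$ is orthogonal to $W$. Hence
\begin{equation}\label{orth}
\sum_ip_i\ell(t_i)\,v(i)=0 .
\end{equation}
Put $\tau=2D^2$, $J=4D^{d+3}$ and $S=D^{d+2}$.

\emph{The system.} Choose disjoint sets $\Gamma_{lj}\subset\{2,\ldots,n\}$ of size $d-1$, for $l\le N$ and $j\le J$. There is room for them, because $1+(d-1)NJ\le4dD^{d+4}\le D^{4d}$.

Let $\omega$ equal $i$ with probability $p_i$, and put $\phi_1=t_\omega$. Given $\omega$, draw the groups of signs $(\varepsilon_k)_{k\in\Gamma_{lj}}$ independently, with probabilities
\[
2^{1-d}\Big(1+v_l(\omega)\prod_{k\in\Gamma_{lj}}\varepsilon_k\Big).
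\]
Put $\phi_k=\varepsilon_ke$ for these $k$, and $\phi_k=0$ for the unused indices.

Let $1\le\#(A)\le d$. If $A$ contains an unused index, or meets a group without containing it, then $T_A(\phi)=0$. Since $2(d-1)>d$, the only other sets are $\{1\}$, $\Gamma_{lj}$ and $\{1\}\cup\Gamma_{lj}$. Their moments vanish by $\sum_ip_it_i=0$ and \eqref{orth}. So $\phi$ is $d$-multiplicative.

\emph{The function.} For $y\in(\R^m)^n$ define
\[
\pi_{lj}=\prod_{k\in\Gamma_{lj}}e^*(y_k),\qquad z_l=\frac1J\sum_j\pi_{lj},\qquad Q=\frac1{J^2}\sum_l\sum_{j\ne j'}\pi_{lj}\pi_{lj'},
\]
and
\[
G_0(y)=\max_i\Big(a_i(y_1)+\tau\langle z,v(i)\rangle-\frac\tau2|v(i)|^2\Big)-\frac\tau2Q .
\]
The function $Q$ and each function under the maximum are affine in every $y_k$. Thus $G=\max\{G_0+S,0\}$ is separately convex.

At $y=\phi$ we have $\E[z\,|\,\omega]=v(\omega)$ and $\E[Q\,|\,\omega]=(1-1/J)|v(\omega)|^2$. Choosing $i=\omega$ in the maximum gives
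\begin{equation}\label{low}
\E G(\phi)\ge S+\Delta .
\end{equation}

\emph{The upper estimate.} Let $y\in M^n$, $h=h(y_1)$ and $w=w(y_1)$. By \eqref{major}, $a_i(y_1)\le h+\langle w,v(i)\rangle$. Also $\langle x,v\rangle-\tau|v|^2/2\le|x|^2/(2\tau)$ for all $x$ and $v$. Taking $x=w+\tau z$, we get
\[
G_0\le h+\frac{|w|^2}{2\tau}+\langle w,z\rangle+\frac\tau{2J^2}\sum_{l,j}\pi_{lj}^2 .
\]
Only $\langle w,z\rangle$ can be negative here. Since $\max\{x+S,0\}\le x+S+x^2/(4S)$, it follows that
\[
G\le S+h+\langle w,z\rangle+\frac{|w|^2}{2\tau}+\frac\tau{2J^2}\sum_{l,j}\pi_{lj}^2+\frac{|w|^2|z|^2}{4S}.
\]
Now put $y=\xi$. For each $l$ and $j$, the $d$ vectors indexed by $\{1\}\cup\Gamma_{lj}$ are independent and have mean zero. Using \eqref{adm} and $z_l^2\le J^{-1}\sum_j\pi_{lj}^2$, we obtain
\[
\E\langle w,z\rangle=0,\qquad\E\pi_{lj}^2\le D^{d-1},\qquad\E|w|^2|z|^2\le D^{d+1}.
\]
So each of the last three terms in the bound for $G$ has mean at most $1/(4D)$. Therefore
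\[
\E G(\xi)\le S+\Delta-\frac1{4D}.
\]
Since $4D(S+\Delta)\le8D^{d+3}\le n$, comparison with \eqref{low} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Theorem \ref{T1} shows that (ii) implies (i). Suppose that (ii) fails. We may assume that $M$ is nonempty.

Let $\mathcal L$ be the compact set of linear functionals $\ell$ on $\R^{1+m}$ with $\ell(1,0)=1$ and $\ell(1,t)\ge0$ for $t\in K$. Consider the convex hull of the operators $x\mapsto\ell(x)(1,y)$, where $\ell\in\mathcal L$ and $y\in M$. It does not contain the identity. Indeed, if $x=\sum_jc_j\ell_j(x)(1,y_j)$ for all $x$, then the measures $\nu_t=\sum_jc_j\ell_j(1,t)\delta_{y_j}$ give a covering of $K$.

By separation there are an operator $u$ on $\R^{1+m}$ and a number $\alpha$ with
\[
\tr u<\alpha<\ell(u(1,y)),\qquad\ell\in\mathcal L,\quad y\in M .
\]
Subtracting from $u$ the operator $(s,y)\mapsto(\alpha s,0)$, we may assume $\alpha=0$. Then each $u(1,y)$, $y\in M$, is a positive multiple of some $(1,x)$ with $x$ interior to $K$. These points $x$ form a compact set. So they lie in a polytope with vertices $t_1,\ldots,t_N\in K$ and with the origin in its interior. Choose probabilities $p_i>0$ with $\sum_ip_it_i=0$.

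Define $R:\R^N\to\R^{1+m}$ by $Rc=\sum_ic_i(1,t_i)$. This map is onto, so $u=RU$ for some linear $U$. For $y\in M$ let $c(y)$ be the nonnegative solution of $Rc=u(1,y)$ of least Euclidean norm. It is a bounded Borel function of $y$. Put
\[
a_i(y)=-\frac{(U(1,y))_i}{p_i},\qquad w_i(y)=a_i(y)+\frac{c_i(y)}{p_i},\qquad h=0 .
\]
Then $w(y)\in W$, condition \eqref{major} holds, and
\[
\Delta=-\tr(UR)=-\tr u>0 .
\]
If $D$ is large enough, every $M$-valued system satisfies \eqref{adm}. So Lemma \ref{L4} shows that (i) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
We check condition (ii). Note that each $\nu_t$ is absolutely continuous with respect to $\nu$, because the origin is interior to $K$.

If a measure on $K$ covers $K$, then $\nu_t=\delta_t$ at every extreme point $t$. Point masses are linearly independent and $t\mapsto\nu_t$ is affine. So the extreme points are affinely independent, and $K$ is a simplex. The converse was noted after Theorem \ref{T1}.

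Let $K=-K$ and take an Auerbach basis for the corresponding norm. The measures
\[
\nu_t=\frac1{2m}\sum_{j=1}^m\big((1+e_j^*(t))\delta_{me_j}+(1-e_j^*(t))\delta_{-me_j}\big)
\]
give a covering of $K$ by a measure on $mK$. Conversely, suppose that a finitely supported $\nu$ on $\lambda K$ covers $K$. Then $\nu_t(y)=\nu(y)(1+f_y(t))$, where $f_y$ is linear and $|f_y|\le1$ on $K$. Taking the trace in the identity $t=\sum_y\nu(y)f_y(t)y$ gives $m\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Choose $t_1,\ldots,t_N\in B$ and $u$ with $u(B)\subset\conv\{\pm t_i\}$ and $\tr u\ge\lambda+1/N$. For $y\in X$ let $c(y)\in\R^N$ be the vector of least Euclidean norm with
\[
\sum_ic_i(y)t_i=uy,\qquad\|c(y)\|_1\le\|y\|.
\]
Let $U$ be the linear map that agrees with $c$ on an Auerbach basis. Then $\sum_i(Uy)_it_i=uy$ and $\|Uy\|_1\le m\|y\|$.

We apply Lemma \ref{L4} with $K=B$, $M=X$, and the $2N$ points $\pm t_i$ taken with equal weights. Let $e$ and $e^*$ have norm one. Put $h(y)=\|y\|$ and
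\begin{align*}
a_{i,\pm}(y)&=\pm N(Uy)_i,\\
w_{i,\pm}(y)&=\pm N\big((Uy)_i-c_i(y)\big)+N|c_i(y)|-\|c(y)\|_1 .
\end{align*}
Direct summation shows that $w(y)\in W$. Condition \eqref{major} follows from $|c_i|\mp c_i\ge0$. Further,
\[
\Delta=\sum_i(Ut_i)_i=\tr u\le m,\qquad|w(y)|\le2N(m+3)\|y\|\le8N^2\|y\| .
\]
Since $\lambda\le m\le N$, every system with $\E\|\xi_k\|^2\le\lambda^2$ satisfies \eqref{adm} with $D=N^{12}$. The lemma now gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
The unit sphere of $\R^p$ has a $1/2$-net of at most $5^p$ points, and its convex hull contains the ball of radius $1/2$. Hence $\Lambda_{5^p}(\ell^2_p)\ge p/2$.

(a) Let $p=\min\{m,\lfloor(\log_5n)/(48d)\rfloor\}\ge1$. Apply Theorem \ref{T5} in $\R^p\subset\R^m$ with $N=5^p$, and extend $G$ by orthogonal projection. The projection of $\lambda g_k$ has second moment $\lambda^2p$, and $p/4<p/2-5^{-p}$. So \eqref{gauss} fails for $\lambda\le\sqrt p/4$.

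Theorem \ref{T3} gives the upper bound of order $\sqrt{\log n}$. For the bound of order $\sqrt m$, let $g$ be a standard Gaussian vector and $\lambda=m/\E|g|\le\sqrt{\pi m/2}$. Under the density $1+\langle t,g/|g|\rangle$, the vector $\lambda g$ has mean $t$. So its law covers the unit ball, and Theorem \ref{T1} applies.

(b) By Theorems \ref{T4} and \ref{T5}, it suffices to show that $\Lambda_N(\ell^2_m)$ is of order $\sqrt{m\min\{m,\log N\}}$ for $N\ge4m^2$. If $u$ maps the unit ball into $\conv\{\pm t_i\}$, then $\tr u\le m$ and
\[
\tr u=\E\langle ug,g\rangle\le\E\big[|g|\max_i|\langle t_i,g\rangle|\big]\le C\sqrt{m\log N}.
\]
For the lower bound we may assume $N\ge25$, since $\Lambda_N\ge1$. Put $p=\min\{m,\lfloor\log_5\sqrt N\rfloor\}$. Split $\R^m$ into at most $2m/p$ orthogonal subspaces of dimension at most $p$, and take a $1/2$-net of the sphere in each. Together these nets have at most $m5^p\le N$ points. Their convex hull contains the ball of radius $\sqrt{p/(8m)}$. Therefore $\Lambda_N(\ell^2_m)\ge\sqrt{mp/8}$.
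\end{proof}

\section{Blocks of real variables and complex systems}

Theorem \ref{T1} also gives information on real systems. If the variables are grouped into blocks and $G$ is convex in each block, then every moment with two factors from one block can be dropped from the error.

\begin{corollary}
Let $\phi_k=(\phi_{k1},\ldots,\phi_{km})$ with $|\phi_{kj}|\le1$, and put
\[
\mu=\sum_{1\le\#(A)\le d}\ \sum_{(j_k)\in\{1,\ldots,m\}^A}\Big|\E\prod_{k\in A}\phi_{kj_k}\Big| .
\]
There are $d$-independent vectors $r_k$, each uniform on $\{-1,1\}^m$, such that
\[
\E\,G(\phi_1,\ldots,\phi_n)\le(1+\mu)\,\E\,G(mr_1,\ldots,mr_n)
\]
for all $G\ge0$ that are convex in each block. For fixed $d\ge3$, no factor smaller than $m$ works for all $n$.
\end{corollary}

\begin{proof}
Under the density $1+\langle t,r\rangle/m$, the vector $mr$ has mean $t$. So its law covers the cube. Also $\mu_d(\phi)\le\mu$, and Theorem \ref{T1} applies. The last claim follows from Theorem \ref{T5}, because $\Lambda_N$ increases to $m$.
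\end{proof}

\begin{corollary}
For complex variables with $|\phi_k|\le1$, viewed in $\R^2$, inequality \eqref{main} holds with $\xi_k=2\zeta_k$, where the $\zeta_k$ are $d$-independent and uniform on the unit circle. For fixed $d\ge3$, no factor smaller than $2$ works for all $n$.
\end{corollary}

\begin{proof}
Use the density $1+\operatorname{Re}(t\bar\zeta)$ in Theorem \ref{T1}, and then Corollary \ref{C1}.
\end{proof}

Our lower bounds require $n$ to be much larger than $d$, so they say nothing about the case $d=n$. In that case a multiplicative system in the Euclidean ball is subgaussian, and \cite{vH} gives \eqref{gauss} for such a system with an absolute constant $\lambda$ when $G$ is jointly convex.

\begin{prob}
For $d=n$, does \eqref{gauss} hold with an absolute constant $\lambda$ for all separately convex $G\ge0$?
\end{prob}

The construction in Lemma \ref{L4} uses the inequality $2(d-1)>d$.

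\begin{prob}
Is Theorem \ref{T2} true for $d=2$?
\end{prob}

\end{document}
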